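# Phase transitions in the optimal synchronisation to a limit cycle within the dissipative region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-sustained oscillator can be driven onto its limit cycle in a prescribed time, and the endpoint that minimises the total work may jump as this time varies. For the weakly damped van der Pol oscillator, Ríos-Monje *et al.* observed one jump when the initial position exceeds the amplitude of the cycle, and none otherwise. We determine how far this picture extends in their setting, where the force is unbounded and the motion stays in the region of non-negative friction. For every damping constant $\mu$, the van der Pol oscillator has at most two jumps from outside the amplitude and at most one from inside. The observed picture is exact for $\mu\le3/2$, and its inside part holds for $\mu\le10$. For $\mu\ge15$, both of our bounds are attained, and the phase diagram has exactly one critical point and one triple point. For the Liénard equation, we prove a sum rule that constrains the whole work–time curve. It is sharp for a harmonic potential with weak damping, where any finite set of jump times is realised by a suitable friction coefficient.

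> **Reaching a limit cycle at minimum work involves choosing where to land on it. A nearby point costs little friction, whereas a more distant one may have a lower energy. This competition produces abrupt changes of strategy, analogous to first-order phase transitions. Although the van der Pol cycle has no closed expression, a quantity that is monotonic along its inward arc allows us to classify the transitions at arbitrary damping, for protocols confined to the dissipative region. Only two phase diagrams are possible. For general Liénard oscillators the number of transitions is unlimited, but their combined strength is bounded by a travel time along the cycle.**

## I. Introduction

Self-sustained oscillators, with van der Pol's as the standard example, approach their limit cycle only asymptotically [1,2]. Impens and Guéry-Odelin showed how a tailored driving can shortcut synchronisation [3]. Ríos-Monje, Plata, Guéry-Odelin and Prados then minimised the work needed to reach the cycle in a given time $t_f$ [4]. They allowed impulsive forces and restricted the motion to the region where friction removes energy. Their solution for the non-conservative work has the same form for all damping constants and for the whole Liénard family.

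The total work behaves differently. Small-damping arguments and numerics at $\mu=0.1$ led Ref. [4] to the following picture. If the initial position lies within the amplitude of the cycle, the optimal endpoint varies continuously with $t_f$. If it lies beyond the amplitude, the endpoint jumps once. It is natural to ask whether this picture is as universal as the solution for the non-conservative work.

Transitions between optimal protocols also occur in the minimisation of work fluctuations [5] and in time-optimal synchronisation [6]. The closest recent work is that of Meibohm *et al.* [7], who obtained the critical time for a Brownian particle with a prescribed endpoint penalty, and that of Bao [8], who found arbitrarily many transitions for three or more non-reciprocally interacting particles. In our problem the endpoint penalty is the energy along the limit cycle. It is not known explicitly, and it is generated by the same friction that sets the running cost.

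Within the setting of Ref. [4], we classify the phase diagrams of the van der Pol oscillator for all $\mu>0$. We prove the above picture for $\mu\le3/2$ and show that both of its parts fail for $\mu\ge15$. For Liénard oscillators, we show that no bound on the number of transitions survives, even at weak damping, and we find a sharp constraint that does survive. The convex-envelope construction that we use, and the link between inflection points and jumps, are classical in the theory of the Burgers equation [9]. The new ingredients are the control of those inflection points on the van der Pol cycle, the sum rule and its converse.

Section II reduces the problem to the choice of the endpoint. Section III treats the van der Pol oscillator and contains results R1–R4. Section IV treats the Liénard equation and contains R5 and R6. We conclude in Sec. V. Two proofs are given in the appendices.

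## II. Model

We consider

$$
\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad \mu>0, \tag{1}
$$

with $h\in C^1$ and $V\in C^2$ both even. The potential is confining, with $V'>0$ for $x>0$. The friction coefficient is negative for $|x|<b$ and positive for $|x|>b$, and $\int_0^\infty h\,dx=\infty$. By Liénard's theorem [2], the undriven system has exactly one closed orbit, the limit cycle, whose amplitude $a$ exceeds $b$.

The van der Pol oscillator has $h=x^2-1$, $V=x^2/2$ and $b=1$. We use three known facts about its amplitude: $a<2.0976$ for all $\mu$ [10], $a>2$ for all $\mu$ [11], and $a\to2$ as $\mu\to\infty$ [12].

An admissible protocol starts at a position $x_0>b$, keeps $x\ge b$, and ends on the cycle at time $t_f$. The force is unbounded, and impulses may change the velocity instantaneously. **All results below refer to this class of protocols.** Without the restriction $x\ge b$ there is no minimum, because fast oscillations in $|x|<b$ make the work arbitrarily negative. We call $x_0$ *inside* if $x_0\le a$, and *outside* otherwise.

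With $E=\dot x^2/2+V(x)$, the total work is

$$
W=E_f-E_0+W_{\rm nc},\qquad W_{\rm nc}=\mu\int_0^{t_f}h(x)\dot x^2\,dt .
$$

Following Ref. [4], we introduce

$$
y=g(x)=\int_b^x\sqrt{h(x')}\,dx',\qquad y_0=g(x_0),\qquad Y=g(a).
$$

The Cauchy–Schwarz inequality gives $W_{\rm nc}\ge\mu(y_0-y_f)^2/t_f$, with equality when $y$ is linear in time. Two impulses then adjust the initial and final velocities. (The additional factor $1/4$ printed in Eq. (32) of the arXiv version of Ref. [4] should be omitted, as its Eq. (25) shows.)

In $x>b$, the cycle runs out to $x=a$ and returns, losing energy throughout. The cheaper endpoint at a given position therefore lies on the inward arc. The speed $w(x)=-\dot x$ on this arc obeys

$$
w\,\frac{dw}{dx}=\mu hw-V',\qquad w(a)=0,\qquad w>0\ \text{ on }[b,a). \tag{2}
$$

Let $u(y)=\sqrt h\,w$ be the corresponding speed in the coordinate $y$. It vanishes at $y=0$, and it vanishes like $(Y-y)^{1/2}$ at $y=Y$. Equation (2) gives $dE/dy=\mu u$.

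From now on, we write $t$ for the connection time $t_f$. If $E_b$ is the energy of the inward arc at $x=b$, then

$$
W^{\min}=E_b-E_0+\mu\min_{0\le y\le Y}J(y),\qquad
J(y)=\Phi(y)+\frac{(y_0-y)^2}{t},\qquad \Phi(y)=\int_0^y u . \tag{3}
$$

This is a Hopf–Lax formula [9].

All minimisers of $J$ lie in $(0,\bar y]$, where $\bar y=\min(y_0,Y)$, because $J'(0)<0$ and $J'>0$ for $y_0\le y<Y$. They tend to $\bar y$ as $t\to0$ and to $0$ as $t\to\infty$. They are also non-increasing in $t$. Indeed, if $y$ and $y'$ are optimal for $t<t'$, adding the two optimality inequalities gives

$$
(1/t-1/t')\left[(y_0-y)^2-(y_0-y')^2\right]\le0 .
$$

A *transition* is a connection time at which the minimiser is not unique. There the optimal endpoint jumps and $W^{\min}$ has a kink. At all other times the endpoint is continuous, since limits of minimisers are minimisers.

On $(0,\bar y)$, we define

$$
T(y)=\frac{2(y_0-y)}{u},\qquad L(y)=u+(y_0-y)u' .
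$$

These functions satisfy

$$
J'=u\left(1-\frac Tt\right),\qquad T'=-\frac{2L}{u^2}. \tag{4}
$$

The stationarity condition $T=t$ is condition MT2 of Ref. [4]. The point $y=y_0$ is never optimal. For $y_0<Y$ this was shown above, and for $y_0=Y$ it follows from $T\to0$ as $y\to Y$.

## III. Phase diagram of the van der Pol oscillator

### A. Shape of the speed profile

For the van der Pol oscillator, $g(x)=\tfrac12[x\sqrt h-\ln(x+\sqrt h)]$ and $u$ is analytic on $(0,Y)$. From Eq. (2),

$$
u'=\frac{xw}{h}+\mu h-\frac xw .
$$

Thus $u'\to+\infty$ as $y\to0$, and $u'\to-\infty$ as $y\to Y$.

To count the inflection points of $u$, we use variables in which $\mu$ disappears from the equations:

$$
\sigma=\frac1{x^2},\qquad q=\frac{w^2}{h},\qquad k=\frac{\mu hw}{x},\qquad \rho=\frac{1-k}{q},\qquad \tau=-\tfrac12\ln h .
$$

The variable $\tau$ increases as $x$ goes from $a$ to $1$. Since $d/d\tau=-(h/x)\,d/dx$, Eq. (2) yields $k_\tau=k(\rho-1-\sigma)$ and

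$$
\sigma_\tau=2\sigma(1-\sigma),\qquad q_\tau=2q(1+\rho),\qquad
\rho_\tau=\frac kq(1+\sigma-\rho)-2\rho(1+\rho). \tag{5}
$$

At the start of the arc, $\rho\to+\infty$. At any zero of $\rho$ we would have $\rho_\tau>0$. Hence $\rho>0$ and $0<k<1$ along the whole arc. It follows from Eq. (5) that $\sigma$, $q$ and $q/\sigma$ all increase strictly.

Next, define

$$
z=(1+\sigma)(1-q)-\rho(1+3q).
$$

The last equation in (5) becomes $\rho_\tau=z/q-(\rho-1)(1+\sigma+\rho)$, and differentiation gives

$$
u=h\sqrt q,\qquad u'=-x(\rho-1)\sqrt{q/h},\qquad u''=\frac{x^2z}{h^2\sqrt q}. \tag{6}
$$

We therefore need the sign of $z$. Its derivative is $z_\tau=-(1+3q)z/q+B(\rho)$, where

$$
B(\rho)=2\sigma(1-\sigma)(1-q)-2q(1+\rho)(1+\sigma+3\rho)+(1+3q)(\rho-1)(1+\sigma+\rho).
$$

We can write $z=(1+3q)(\rho_*-\rho)$, with

$$
\rho_*=1+\frac{\sigma-(4+\sigma)q}{1+3q}. \tag{7}
$$

Substitution gives

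$$
\begin{aligned}
(1+3q)^2B(\rho_*)={}&2\sigma(1-\sigma)(1-q)(1+3q)^2-8(1+\sigma)q\,[2+\sigma+(2-\sigma)q]\\
&+2(1+\sigma)(1+q)(1+3q)[\sigma-(4+\sigma)q]\\
={}&4\sigma(1-M),
\end{aligned}
$$

where

$$
M=\frac q\sigma\left[6+4\sigma+3\sigma^2+3(4+3\sigma)q+3(2+4\sigma-\sigma^2)q^2\right]. \tag{8}
$$

Since $B$ is a polynomial in $\rho$, the difference $B(\rho)-B(\rho_*)$ is a multiple of $z$. Consequently,

$$
z_\tau=\beta(\tau)\,z+\frac{4\sigma(1-M)}{(1+3q)^2} \tag{9}
$$

for a smooth function $\beta$.

The key point is that **$M$ increases strictly along the arc**, from $0$ to $\infty$. The factor $q/\sigma$ increases, and the bracket in Eq. (8) increases with both $q$ and $\sigma\in(0,1)$. By Eq. (9), $z\exp(-\int\beta\,d\tau)$ increases while $M<1$ and decreases afterwards. Moreover, $z$ is negative near both ends of the arc, where $\rho\to\infty$ and $q\to\infty$, respectively. Only two shapes are possible:

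- **S1.** The function $z$ is never positive, and $u'$ decreases strictly on $(0,Y)$.
- **S2.** The function $u''$ has exactly two zeros $y_1<y_2$, both simple. It is positive between them and negative elsewhere. We have $M>1$ at $y_1$ and $M<1$ at $y_2$.

In case S2, Eq. (8) gives $q<\sigma/6$ at $y_2$. Equation (7) then gives $\rho>1$ there, so

$$
u'(y_1)<u'(y_2)<0 .
$$

We may thus define, in case S2,

$$
t_c=-\frac{2}{u'(y_1)},\qquad g(x_c)=y_1+\tfrac12t_c\,u(y_1). \tag{10}
$$

The time $t_c$ is the counterpart of the critical time in Ref. [7].

### B. Number of transitions

Fix $x_0$ and let $N=\{y\in(0,\bar y):L(y)<0\}$. At an interior minimiser, $J''=-uT'/t\ge0$. By Eq. (4), no point of $N$ is optimal at any time. If there is no transition, the endpoint sweeps all of $(0,\bar y)$, so $N$ is empty.

Now suppose that two minimisers coexist. The function $J$ is not constant between them, because $u$ is analytic and not affine. Hence $J'$ is positive at some point between them and negative at a larger one, so $T$ increases somewhere. The interval between the minimisers thus contains a component of $N$. Intervals belonging to different transitions are disjoint, by monotonicity. The number of transitions is therefore at most the number of components of $N$.

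These components are determined by $L'=(y_0-y)u''$. In case S1, $L$ decreases. In case S2, it decreases, increases and decreases again, as far as its domain extends. As $y\to\bar y$, it tends to $u(y_0)\ge0$ for inside points and to $-\infty$ for outside points.

For outside points, $N$ thus has one component in case S1, and one or two in case S2. For inside points, $N$ is empty unless S2 holds, $y_1<y_0$ and $L(y_1)<0$, in which case it is a single interval. By Eq. (10), the last two conditions amount to $x_0>x_c$. We have proved:

> **R1.** For the van der Pol oscillator with any $\mu>0$, an outside point has one or two transitions, and exactly one in case S1. An inside point has exactly one transition if S2 holds and $x_0>x_c$, and none otherwise.

### C. Coexistence lines, critical point and triple point

We now locate the transitions in the $(t,x_0)$ plane. Up to a constant,

$$
J=\Psi_t-\frac{2y_0}{t}\,y,\qquad \Psi_t(y)=\Phi(y)+\frac{y^2}{t}.
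$$

Call a *gap* a maximal open interval on which $\Psi_t$ lies above its convex envelope. The ends of a gap are coexisting minimisers when $2y_0/t$ equals the slope of the envelope there. Every transition arises in this way. We use three facts.

(a) The gaps cover $U_t=\{u'<-2/t\}=\{\Psi_t''<0\}$, and each gap meets $U_t$.

(b) The union of the gaps grows with $t$, because $\Psi_{t'}-\Psi_t$ is concave for $t'>t$.

(c) Suppose that $\Psi_t$ equals its envelope near an interior point $y$, and $\Psi_t''(y)>0$. Then $y$ stays outside the gaps at nearby times. Indeed, $\Psi_t$ exceeds its tangent at $y$ by at least a positive multiple of the squared distance to $y$.

By (a), there is always a gap ending at $Y$. It defines a coexistence line $x_0=X_+(t)$. This line lies in $x_0>a$, since $Y$ is never optimal for an inside point. In case S1, $U_t$ is an interval and there is no other gap.

In case S2, $U_t$ is an interval for $t\le t_c$. For $t>t_c$, it contains $y_1$, and each of its components contains $y_1$ or ends at $Y$.

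Consider the set of times at which $[y_1,Y)$ lies in a single gap. It contains all $t>-2/u'(y_2)$. It is open, because a fixed left neighbourhood of $Y$ stays in $U_t$ at nearby times and the envelope depends continuously on $t$. By (b), it is a half-line $(t_\triangle,\infty)$. Hence there are two gaps precisely when $t_c<t\le t_\triangle$, and one gap otherwise.

Suppose that $t_c<t_\triangle$. The gap containing $y_1$ defines a second line $X_-(t)$. Both lines are continuous, since slopes of converging convex functions converge at points where the limit is differentiable. It remains to examine the two ends of $X_-$.

At $t_\triangle$, the two gaps share an endpoint. Otherwise a point between them would satisfy (c) and separate them beyond $t_\triangle$. Conversely, if they share an endpoint, both chords are tangent there and hence collinear. That point rises above the common chord at every later time, so this happens only at $t_\triangle$. Thus $X_-<X_+$ for $t<t_\triangle$, and the lines meet at $t_\triangle$ with three coexisting minimisers.

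At $t_c$, the only gap starts to the right of $y_1$, by (b). Fact (c) applies to points arbitrarily close to $y_1$ on both sides. The second gap therefore shrinks to $y_1$ as $t\downarrow t_c$, and $X_-\to x_c$. Near $y_1$,

$$
\Psi_t''=-\epsilon+\tfrac12u'''(y_1)(y-y_1)^2+O(|y-y_1|^3),\qquad \epsilon=\frac2{t_c}-\frac2t,
$$

with $u'''(y_1)>0$. A double tangent requires $\Psi_t''$ to have zero mean and zero first moment over the gap. If $\omega$ is its half-width, the moment condition puts its centre within $O(\omega^2)$ of $y_1$. The mean condition then gives $\omega^2\sim6\epsilon/u'''(y_1)$.

> **R2.** For every $\mu>0$, the transitions of the van der Pol oscillator form one of two diagrams.
>
> **P1.** A single continuous line $x_0=X_+(t)>a$, defined for all $t>0$.
>
> **P2.** Such a line together with one branch $X_-(t)$, $t_c<t\le t_\triangle$. The branch starts at the critical point $(t_c,x_c)$, where the jump opens as $(t-t_c)^{1/2}$. It joins $X_+$ at a triple point $(t_\triangle,x_\triangle)$.

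In diagram P2, the initial position $X_+(t)$ with $t_c<t<t_\triangle$ has exactly two transitions. At time $t$ its endpoint jumps to a point above $y_1$. It must later jump over $y_1$, which remains in a gap by (b).

### D. Range of validity of the weak-damping picture

Let $n=h^{3/2}/x=(1-\sigma)^{3/2}/\sigma$. The definitions and Eq. (6) give

$$
\mu n=\frac{k}{\sqrt q},\qquad L<0\iff(y_0-y)(\rho-1)>n. \tag{11}
$$

First, suppose that S2 holds. At $y_2$ we have $q<\sigma/6$ and, by Eq. (7), $\rho<2$. Thus $k=1-\rho q>1-\sigma/3$. Since $a<2.0976$ implies $h<3.4$, Eq. (11) gives

$$
\mu>\sqrt6\,\frac{h+2/3}{h^{3/2}}>\frac32 .
$$

Hence S1 holds for $\mu\le3/2$.

Second, we show that inside transitions do occur. The inequality $\rho>1+5\sigma/9$ holds at the start of the arc. At a first point of equality, Eq. (5) and $k/q=\mu^2n^2/k>\mu^2n^2$ would give

$$
\frac{d}{d\tau}\left(\rho-\frac{5\sigma}9\right)>\frac49\left[\mu^2\frac{(1-\sigma)^3}{\sigma}-9-10\sigma\right]. \tag{12}
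$$

The bracket decreases with $\sigma$, and no first equality is possible while it is positive. For $\mu\ge15$ it is still positive at $x=5/4$, where $\sigma=16/25$, since it exceeds $16.4-15.4$. Thus $\rho-1>16/45$ at that point. Using $g(2)-g(5/4)=0.9513\ldots$, we find for every $x_0\ge2$

$$
(y_0-y)(\rho-1)>0.95\cdot\frac{16}{45}>\frac{27}{80}=n .
$$

So $N$ is not empty, and every $x_0\in[2,a]$ has a transition. This excludes diagram P1.

Finally, Appendix A shows that an inside transition requires $\mu>10$. Altogether:

> **R3.** For the van der Pol oscillator:
>
> - If $\mu\le3/2$, the diagram is P1. Outside points have exactly one transition and inside points have none.
> - If $\mu\le10$, no inside point has a transition.
> - If $\mu\ge15$, the diagram is P2 with $x_c<2$. Every $x_0\in(x_c,a]$ has exactly one transition, and some outside points have exactly two.

In particular, neither bound in R1 can be lowered.

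### E. Strong damping

Let $\mu\to\infty$ and $G=g(2)$, so that $Y\to G$. We write $A\asymp B$ when $A/B$ stays between two positive constants.

The inequality $k<1$ means that $w<x/(\mu h)$, or equivalently

$$
\mu u<u_\infty\equiv x/\sqrt h .
$$

As a function of $y$, $u_\infty$ is strictly convex, because $u_\infty'=-1/h^2$.

The energy on the inward arc increases with $x$ and is at least $x^2/2$. Since $w\to0$ uniformly away from $x=1$, the energy converges uniformly to $x^2/2$. Thus $\mu\Phi\to\int_0^yu_\infty$ uniformly. It follows that $u$ cannot remain concave on a fixed subinterval of $(0,G)$ along any sequence $\mu\to\infty$. Therefore $y_1\to0$ and $y_2\to G$.

*Critical point.* At $y_1$, Eq. (7) and $u'<0$ give $1<\rho<2$ and $q<1/5$. Then $M>1$ gives $q>\sigma/18$, and also $3/5<k<1$. By Eq. (11), $h\asymp\mu^{-2/3}$ there, so

$$
y_1\asymp\mu^{-1},\qquad u(y_1)\asymp\mu^{-2/3},\qquad |u'(y_1)|=O(\mu^{1/3}).
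$$

For the matching lower bound, take the point where $\mu^2(1-\sigma)^3/\sigma=20$. The bracket in Eq. (12) is positive up to this point. For large $\mu$, we thus have $\rho>3/2$ and $\mu n<5$ there. Hence $1-k>q>k^2/25$, which keeps $1-k$ away from zero, and

$$
-u'=\frac xw\,(1-k)\,\frac{\rho-1}{\rho}>\frac{1-k}{3}\,\mu h\asymp\mu^{1/3}.
$$

Since $y_1$ minimises $u'$ on $(0,y_2]$, we conclude that $|u'(y_1)|\asymp\mu^{1/3}$. Equation (10) then gives the orders of $t_c$ and $x_c-1$.

*Triple point.* Let $y^-<y^m<Y$ be the three minimisers, with $y^-<y_1<y^m$. Put $\ell(y)=2\mu[g(x_\triangle)-y]/t_\triangle$, so that $\mu J'=\mu u-\ell$. The affine function $\ell$ is positive on $[0,Y]$, and

$$
\int_{y^-}^Y\ell=\mu[\Phi(Y)-\Phi(y^-)]\to\frac32 .
$$

Every sequence $\mu\to\infty$ therefore has a subsequence along which $\ell\to\ell_\infty$ and $y^m\to m$.

The function $J_\infty=\int_0^y(u_\infty-\ell_\infty)$ is minimised on $[0,G]$ at $0$, $m$ and $G$. Its derivative is strictly convex, positive near $0$, and has zero integral. Once negative, the derivative cannot become positive again, since $G$ is a minimiser. So $J_\infty$ rises and then falls. This gives $m\in\{0,G\}$ and $\ell_\infty(G)\ge u_\infty(G)$.

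Suppose that $m=0$. Since $J'$ is convex on $(y_1,y_2)$ and $J'(y^m)=0\le J''(y^m)$, the function $J$ increases on $(y^m,y_2)$. Then $J_\infty$ is non-decreasing, a contradiction.

Thus $m=G$, and $\ell(y^m)=\mu u(y^m)<u_\infty(y^m)$ forces $\ell_\infty(G)=u_\infty(G)=2/\sqrt3$. Together with $\int_0^G\ell_\infty=3/2$, this determines $\ell_\infty$.

> **R4.** For the van der Pol oscillator, as $\mu\to\infty$,
> $$t_c\asymp\mu^{-1/3},\qquad x_c-1\asymp\mu^{-2/3},$$
> $$\frac{t_\triangle}{\mu}\to s_\triangle=\frac{G^2}{3/2-2G/\sqrt3}\simeq4.427,\qquad g(x_\triangle)\to G+\frac{s_\triangle}{\sqrt3}.$$
> The limiting position of the triple point is $x_\triangle\simeq3.093$.

### F. Physical interpretation of the results

Landing further inward lowers the final energy at the rate $\mu u$ per unit of $y$, at the price of more friction during the drive. For weak damping $u$ is concave, and its steep rise from the turning point causes the only transition.

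For strong damping, the oscillator creeps along the slow branch of its relaxation cycle and speeds up near $x=1$. This produces a narrow peak of $u$, and with it a further competing endpoint. The three phases are landing at the turning point, on the slow branch, and close to the edge of the active region.

By R4, the weak-damping picture is eventually reversed: every fixed $x_0\in(1,2]$ has a transition once $\mu$ is large enough.

## IV. Generalisation to the Liénard equation

### A. Sum rule

For the protocol that minimises the total work, define

$$
\zeta(t)=\frac{t\,W_{\rm nc}}{\mu}=(y_0-y_f)^2 .
$$

This function is positive and non-decreasing, and its jumps are the transitions. Away from them, Eq. (3) gives $dW^{\min}/d(1/t)=\mu\zeta$. Thus $\zeta$ determines the work–time curve up to an additive constant.

Let $\Theta$ be the time that the undriven cycle takes to move inward from $\min(x_0,a)$ to $b$. In the variable $\eta=(y_0-y)^2$,

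$$
\frac{dJ}{d\eta}=\frac1t-\frac1T,\qquad
\Theta=\int_0^{\bar y}\frac{dy}{u}=\frac14\int_{(y_0-\bar y)^2}^{y_0^2}T\,\frac{d\eta}{\eta}. \tag{13}
$$

Fix $t<t'$, and let $j(\eta)=J-\min J\ge0$ at time $t$. The inequality $(T-t)^2\ge0$ reads $T\ge t+t^2\,dj/d\eta$. Integrating by parts and using $j(\zeta(t))=0$, we obtain

$$
\int_{\zeta(t)}^{\zeta(t')}T\,\frac{d\eta}\eta
\ \ge\ t\ln\frac{\zeta(t')}{\zeta(t)}+t^2\left[\frac{j(\zeta(t'))}{\zeta(t')}+\int_{\zeta(t)}^{\zeta(t')}\frac{j}{\eta^2}\,d\eta\right]
\ \ge\ t\ln\frac{\zeta(t')}{\zeta(t)} .
$$

We sum this over a partition of any compact time interval and refine the partition. The sum of the left-hand sides is at most $4\Theta$. For an inside point without transitions, $\zeta$ sweeps $(0,y_0^2)$ with $T(\zeta(t))=t$, and Eq. (13) gives equality.

> **R5.** For every Liénard oscillator of Sec. II and every $x_0>b$,
> $$\int_0^\infty t\;d\ln\zeta(t)\le4\Theta, \tag{14}$$
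> where the Stieltjes integral includes the jumps. Equality holds for inside points without transitions.

In particular, if $W_{\rm nc}$ jumps by factors $r_i$ at the transition times $t_i$, then $\sum_it_i\ln r_i\le4\Theta$. Also, since $\zeta(\infty)=y_0^2$, the protocol of minimum total work satisfies

$$
t\,W_{\rm nc}\ge\mu\,g(x_0)^2e^{-4\Theta/t}.
$$

This bound is positive even for inside points, where the minimum of $W_{\rm nc}$ alone is zero [4].

For $V=x^2/2$, Eq. (14) can be made explicit. With $x=r\cos\phi$ and $\dot x=-r\sin\phi$, the free motion obeys $\dot\phi=1-\mu h\sin\phi\cos\phi$. The inward arc spans an angle smaller than $\pi/2$. If $H=\max_{[b,a]}h$ and $\mu H<2$, it follows that

$$
\int_0^\infty t\;d\ln\zeta(t)<\frac{2\pi}{1-\mu H/2}. \tag{15}
$$

### B. Realisation of prescribed work–time curves

The sum rule has a converse. Call a positive function $\zeta_*$ on $[t_1,t_2]\subset(0,\infty)$ *regular* if it consists of finitely many pieces separated by upward jumps, each piece being smooth with positive derivative up to its ends. Appendix B proves:

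> **R6.** Let $V=x^2/2$, and let $\zeta_*$ be regular with $\int_{t_1}^{t_2}t\,d\ln\zeta_*<2\pi$. For every sufficiently small $\mu$, there are a smooth friction coefficient $h$ satisfying the assumptions of Sec. II and an inside point $x_0$ such that $\zeta=\zeta_*$ at all continuity points of $\zeta_*$. The transitions are exactly the jumps of $\zeta_*$, each with two coexisting endpoints. The function $h$ depends on $\mu$ but is bounded uniformly in $\mu$.

Since $\mu H\to0$ in this construction, the constant $2\pi$ in Eq. (15) and the constant $4$ in Eq. (14) are optimal. At weak damping, a regular curve on a compact time window obeys no further constraint common to all friction coefficients, except possibly in the borderline case of equality.

Any finite set of positive times is the jump set of a nearly constant regular function, whose integral is as small as we wish. Every such set is therefore the exact set of transition times of an inside point, for some weakly damped Liénard oscillator with harmonic potential.

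## V. Conclusions and perspectives

We have determined how far the weak-damping picture of Ref. [4] extends, for unbounded forces and motion confined to the dissipative region. For the van der Pol oscillator, the picture holds for $\mu\le3/2$ and fails for $\mu\ge15$. It can fail in only one way, through a single extra coexistence line running from a critical point to a triple point. In the Liénard family the transition times are arbitrary, and the universal statement is instead the sharp sum rule (14).

Two questions remain open for the van der Pol oscillator. Inside transitions first appear between $\mu=10$ and $\mu=15$, but we have not shown that there is a single threshold. Nor have we decided which of the two diagrams occurs for each $\mu$ between $3/2$ and $15$. It would also be interesting to learn how a bound on the force deforms the coexistence lines.

## Appendix A: Absence of inside transitions for $\mu\le10$

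Suppose that $\mu\le10$ and that an inside point has a transition. By Sec. III B, case S2 holds and $L(y_1)<0$. We evaluate all quantities at $y_1$ and put $\delta=\rho-1$. Since $y_0\le Y<g(2.0976)=1.248\ldots<5/4$, Eq. (11) gives $\delta>0.8\,n$.

Equation (7) gives $\delta<\sigma$ and $1/q=1+4(1+\delta)/(\sigma-\delta)$. Moreover,

$$
100n^2\ge\mu^2n^2=\frac{(1-\rho q)^2}{q}\ge\frac1q-2\rho .
$$

Combining these relations, we get

$$
\sigma\ge\delta+\frac{4(1+\delta)}{100n^2+1+2\delta}. \tag{A1}
$$

Since $\sigma<1$, this forces $100n^2>3$. Hence $n>1/6$, which means that $\sigma<3/4$. It also makes the right-hand side of Eq. (A1) increasing in $\delta$. With $Q=100n^2+1.6n+1$, we obtain

$$
\sigma>\psi\equiv0.8n+\frac{4+3.2n}{Q}.
$$

Comparing coefficients shows that, for $n>0$,

$$
\begin{aligned}
Q\,(\psi-0.6)&=80n^3-58.72n^2+3.04n+3.4\\
&>(n-0.465)^2(80n+15.68)\ge0,\\[2pt]
Q\,(\psi+0.6n-0.853)&=140n^3-83.06n^2+3.2352n+3.147\\
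&>(n-0.375)^2(140n+21.94)\ge0 .
\end{aligned}
$$

Thus $0.6<\sigma<0.75$ and $\sigma+0.6n>0.853$.

However, $n=(1-\sigma)^{3/2}/\sigma$ is convex, being a product of positive, decreasing, convex functions. On $[0.6,0.75]$, the function $\sigma+0.6n$ is therefore at most the larger of its end values, $0.85298\ldots$ and $0.85$. This is a contradiction.

## Appendix B: Construction of the friction coefficient

We design the function $T(\eta)$, build an arc of free motion that has this $T$, and close the arc into a limit cycle.

*Step 1: the function $T$.* On the range of each smooth piece of $\zeta_*$, let $T$ be the inverse function. On an interval skipped by a jump at time $t_*$, set

$$
\frac1T=\frac1{t_*}-\frac{dj_*}{d\eta}.
$$

Here $j_*$ is smooth, positive in the interior and zero at both ends, with end derivatives chosen to make $T$ smooth. These requirements are compatible, because they prescribe $j_*'=0$ and $j_*''=T'/T^2>0$ at the ends. We can also make $|j_*'|$ uniformly as small as we wish.

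Extend $T$ to a smooth positive function on $(0,D_0^2)$, with $D_0^2>\zeta_*(t_2)$, strictly increasing on the two added intervals. Writing $D=\sqrt\eta$, we take

$$
T=\varepsilon D\ \text{ near }D=0,\qquad T=2D\,(D_0-D)^{-1/3}\ \text{ near }D=D_0 .
$$

The added intervals can contribute arbitrarily little to $\int T\,d\eta/\eta$. On the left, we take $\varepsilon$ small and keep $T=\varepsilon D$ until very close to $\zeta_*(t_1)$. On the right, the singularity is integrable and we take $D_0^2$ close to $\zeta_*(t_2)$. By the hypothesis of R6, we can thus arrange that

$$
\Theta\equiv\frac14\int_0^{D_0^2}T\,\frac{d\eta}{\eta}<\frac\pi2 .
$$

Consider the function $J$ defined, up to a constant, by Eq. (13). If all the $j_*$ were zero, $J$ would be convex, and its minimisers would be the solutions of $T=t$. Adding the $j_*$ raises $J$ only inside the skipped intervals. Hence the minimiser is $\zeta_*(t)$ at the continuity points of $\zeta_*$. There are exactly two minimisers at each jump, and one at every other $t>0$.

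*Step 2: the arc.* Solve $dD/d\theta=2D/T(D^2)$ with $D(0)=0$; the right-hand side equals $2/\varepsilon$ near $D=0$. The solution reaches $D_0$ at $\theta=\Theta$. The function $\Pi(\theta)=(dD/d\theta)^2$ is smooth on $[0,\Theta]$ and positive on $[0,\Theta)$. Near $\Theta$, it equals $\frac23(\Theta-\theta)$.

Choose $\theta_0>0$ with $\theta_0+\Theta<\pi/2$. With $\theta$ as time, solve

$$
\ddot x+x=-\mu\,\frac{\Pi(\theta)}{\dot x},\qquad x(0)=x_0\equiv2\cos\theta_0,\qquad \dot x(0)=-2\sin\theta_0 .
$$

For $\mu=0$, the solution is $2\cos(\theta+\theta_0)$. For small $\mu$, it therefore exists on $[0,\Theta]$, depends smoothly on $\mu$, and satisfies $x>0>\dot x$. Define

$$
b=x(\Theta),\qquad h(x(\theta))=\frac{\Pi(\theta)}{\dot x(\theta)^2}.
$$

Then $h$ is smooth on $[b,x_0]$ and positive except for a simple zero at $b$. The arc solves the undriven Eq. (1). Moreover, $\sqrt h\,|\dot x|=dD/d\theta$, so $y_0-y=D$ and $u=2D/T$. The arc thus has the prescribed function $T$.

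Extend $h$ to a smooth even function, depending smoothly on $\mu$, that is negative for $|x|<b$, positive for $|x|>b$, and equal to $1$ for $|x|\ge3$.

*Step 3: closing the orbit.* Fix non-zero, non-negative, smooth even functions $\chi_+$ and $\chi_-$. The support of $\chi_+$ lies in $x_0<|x|<2$, and that of $\chi_-$ lies in $|x|<b$ for all small $\mu$. Put

$$
h_\kappa=h+\kappa\chi_+\ \ (\kappa\ge0),\qquad h_\kappa=h+\kappa\chi_-\ \ (\kappa\le0).
$$

Every $h_\kappa$ satisfies the assumptions of Sec. II and agrees with $h$ on $[b,x_0]$.

Follow the undriven orbit from $(x_0,-2\sin\theta_0)$ until its polar angle has advanced by $\pi$. Its energy changes by

$$
-4\mu\int_0^\pi h_\kappa(2\cos\phi)\sin^2\phi\,d\phi+O(\mu^2),
$$

uniformly for bounded $\kappa$. For a large fixed $\kappa_0$ and all small $\mu$, this change has opposite signs at $\kappa=\pm\kappa_0$. By continuity, it vanishes at some intermediate $\kappa$.

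For this $\kappa$, the orbit reaches the point opposite to its starting point. The symmetry $(x,\dot x)\to(-x,-\dot x)$ then shows that it is closed. By Liénard's theorem, it is the limit cycle. It contains the arc of Step 2, and $x_0<a$ because the velocity at $x_0$ is not zero. By Sec. II, only this arc enters the minimisation, which proves R6.
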